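\documentclass[onecolumn,11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Size and Center of the Convergence Neighborhood in Sparse Recovery via Zero-point Attracting Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1$ version of Zero-point Attracting Projection ($\ell_1$-ZAP) estimates an $S$-sparse vector in $\R^N$ from $M$ linear measurements by projected subgradient steps of constant size $\gamma$. Wang, Gu and Chen proved that its iterates enter a neighborhood of the solution. For $M\le N/2$, their radius is never below the order $\gamma N/\sqrt M$, and the same is true of later bounds for sharp convex functions. This paper obtains smaller radii. Assuming only that the solution is unique, we prove the radius $3\gamma\sqrt N/\rho$, where $\rho$ is a minimum conic singular value. This order is optimal in the worst case and can be smaller than the known one by a power of $N$. For Gaussian measurements, we prove that after a transient the error of the $n$th iterate is $O(\gamma\sqrt{N\log n}+\gamma N\sqrt S/M)$, and we give lower bounds that match within a factor $O(\sqrt{\log n})$. The upper bound extends to every matrix whose row space has the restricted isometry property, if the initial value is randomly perturbed. Its second term is a bias: the iterates oscillate around a Lasso solution whose regularization parameter is the step-size. The latter result is also proved for noisy measurements.
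\end{abstract}

\section{Introduction}

\subsection{Overview of Sparse Recovery and ZAP}

In compressive sensing, a vector in $\R^N$ with $S$ nonzero entries is observed through an $M\times N$ matrix $A$ of rank $M<N$. A standard way to recover it from the measurement vector $y$ is to solve
\begin{equation}\label{P1}
\min_x\|x\|_1\quad\text{subject to } y=Ax. \tag{$P_1$}
\end{equation}
ZAP, introduced by Jin, Gu and Mei \cite{JGM}, alternates a step that attracts the entries toward zero with a projection onto the solution space. Its $\ell_1$ version is the projected subgradient method for (\ref{P1}) with a constant step-size $\gamma$.

The main theorem of Wang, Gu and Chen \cite[Theorem 4]{WGC} concerns the case where (\ref{P1}) has a unique solution $x^*$. It shows that the iterates enter every ball around $x^*$ of radius larger than $K\gamma$, where
\begin{equation}\label{K}
K=\frac{G^2}{2t},\qquad G=\max_x\|P\sgn(x)\|_2 .
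\end{equation}
Here $P$ is the orthogonal projection onto $\ker A$, and the sharpness $t$ is the largest constant such that $\|x\|_1-\|x^*\|_1\ge t\|x-x^*\|_2$ on the solution space.

Related work falls into two groups. The first keeps the step-size constant. Chen and Gu \cite{CG} extended the analysis to weakly convex penalties, with a radius of the same type. For general sharp convex functions, Johnstone and Moulin \cite{JM} obtained the limiting radius $\gamma\sqrt{G^2+K^2}$. Dwork et al.\ \cite[Theorem 11]{DTB} recently reduced it to $\gamma\max\{G,K\}$ and showed that this is optimal over that class of functions. It is the best bound we know for $\ell_1$-ZAP. The minimax objective error of the last iterate is studied in \cite{BCCP}.

The second group uses sharpness to obtain linear convergence from a different method, for instance through geometrically decreasing steps \cite{Gof}, restarts \cite{RBA}, or restarted mirror descent \cite{DW}. These results do not describe the neighborhood reached by $\ell_1$-ZAP.

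Every instance satisfies $K\ge(N-M)/(2\sqrt{M+1})$, as shown in Section 3.4. Hence, for $M\le N/2$, none of the radii above is below the order $\gamma N/\sqrt M$, however sparse the signal is. A single step, on the other hand, has length at most $\gamma\sqrt N$.

\subsection{Our Work}

The main contribution is Theorem \ref{main}, which gives two smaller radii. The first, $3\gamma\sqrt N/\rho$, is deterministic and holds for every initial value. For the union of the identity and Hadamard bases, it lowers the radius from order $\gamma N^{3/4}$ to order $\gamma N^{1/2}$.

The second holds for a Gaussian matrix with the usual initial value, and for an arbitrary matrix with a randomly perturbed initial value. In the Gaussian case with $M\ge CS\log(eN/S)$, it reads
\begin{equation}\label{headline}
\|x_n-x^*\|_2\le C\gamma\Big(\sqrt{N\log n}+\frac{N\sqrt S}{M}\Big).
\end{equation}
This improves on $K\gamma$ by a factor of order at least $\min\{\sqrt{N/(M\log n)},\sqrt{M/S}\}$. For example, if $M=N^{1/2}$, $S$ is fixed and $n$ is polynomial in $N$, the radius falls from order at least $\gamma N^{3/4}$ to $O(\gamma\sqrt{N\log N})$. Once $\log n$ exceeds $N/M$, the first radius is the one to use.

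A further contribution, Theorem \ref{lasso}, shows that the oscillation is centered at a Lasso solution, and it allows noise. It leads to lower bounds that match (\ref{headline}) within a constant factor when $S\ge CM^2(\log n)/N$, and within a factor $O(\sqrt{\log n})$ otherwise.

The proofs use two facts about the $\ell_1$ norm. First, the squared distance minus $\gamma$ times the objective gap changes by an amount that depends only on the support of $x^*$ and on the entries that keep their sign. This energy argument is in the spirit of the period-two theorem for threshold networks \cite{GO}; see also \cite{Lit} on period-two orbits of gradient descent. Second, modulo the lattice $2\gamma\Z^N$, all iterates lie in two translates of the $M$-dimensional row space. Reduction modulo a lattice is classical for sigma-delta modulators \cite{Gray}, and our estimate for the remainders is a relative of the uniform bounds for dithered quantization in \cite{XJ}.

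Section 2 fixes the notation and recalls known facts. Section 3 treats exact measurements, Section 4 treats noise and lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $v_I$ for the vector $v$ with its entries outside $I$ set to zero, and $\one$ for the all-ones vector. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let $\cR$ be the row space of $A$, and put
\[
A^\dagger=A^{\rm T}(AA^{\rm T})^{-1},\qquad Q=A^\dagger A,\qquad P=I-Q,\qquad \kappa=M/N .
\]
Thus $Q$ is the orthogonal projection onto $\cR$.

\subsection{Sharpness, Conic Singular Value and RIP}

Let $x^*\neq0$ have support $T$, with $|T|=S$, and let $\sigma=\sgn(x^*)$, which vanishes outside $T$. The directional derivative of the $\ell_1$ norm at $x^*$ is
\[
g(e)=\ip{\sigma}{e}+\|e_{T^c}\|_1 .
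\]
It is $\sqrt N$-Lipschitz, and $\|x^*+e\|_1-\|x^*\|_1\ge g(e)$, with equality for small $e$.

\begin{definition}
The sharpness and the minimum conic singular value are
\[
t=\min\{g(h):Qh=0,\ \|h\|=1\},\qquad \rho=\min\{\|Qe\|:g(e)\le0,\ \|e\|=1\}.
\]
\end{definition}

Each of the conditions $t>0$ and $\rho>0$ is equivalent to $x^*$ being the unique solution of (\ref{P1}) with $y=Ax^*$. Clearly $t\le\sqrt N$ and $\rho\le1$. The quantity $\rho$ is the usual measure of the robustness of $\ell_1$ recovery \cite{CRPW,RBA}.

Since the recursion depends on $A$ only through $\cR$, we impose the Restricted Isometry Property (RIP) on $Q$.

\begin{definition}
The row space has the RIP of order $k$ if $\frac{\kappa}{2}\|v\|^2\le\|Qv\|^2\le2\kappa\|v\|^2$ for every $v$ with at most $k$ nonzero entries.
\end{definition}

This property forces $k\le M$. For a Gaussian matrix it holds with probability at least $1-2e^{-cM}$ when $M\ge Ck\log(eN/k)$, by \cite[Theorem 5.2]{BDDW} and the concentration of random projections \cite[Lemma 2.2]{DG}. The next lemma is standard; compare \cite{Can}.

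\begin{lemma}\label{rip}
Assume the RIP of order $k$. If $|J|\le k/36$ and $S\le k/144$, then every $e\in\R^N$ satisfies
\begin{equation}\label{ripeq}
\|e\|\le\frac{3\|Qe\|}{\sqrt\kappa}+\frac{6\|e_{J^c}\|_1}{\sqrt k},\qquad
\|e\|\le\frac{3\|Qe\|}{\sqrt\kappa}+\frac{6g(e)}{\sqrt k}.
\end{equation}
In particular, $t\ge\sqrt k/6$ and $\rho\ge\sqrt\kappa/3$.
\end{lemma}

\begin{proof}
Split $e$ into blocks of $k$ entries in decreasing order of magnitude. The norms of all blocks but the first sum to at most $\|e\|_1/\sqrt k$. Applying the RIP to each block gives $\|e\|\le\sqrt{2/\kappa}\,\|Qe\|+3\|e\|_1/\sqrt k$. Now use $\|e\|_1\le\sqrt{|J|}\,\|e\|+\|e_{J^c}\|_1$ for the first inequality and $\|e\|_1\le2\sqrt S\|e\|+g(e)$ for the second.
\end{proof}

\subsection{$\ell_1$-ZAP}

From an initial value with $Ax_0=y$, the algorithm computes
\begin{equation}\label{zap}
x_{n+1}=x_n-\gamma Ps_n,
\end{equation}
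where $s_n$ is a subgradient of the $\ell_1$ norm at $x_n$. All iterates satisfy $Ax_n=y$. Dividing $y$, the signal, the noise and the iterates by $\gamma$ leaves $t$ and $\rho$ unchanged. \emph{We therefore take $\gamma=1$ in all lemmas and proofs.}

We will use the estimate of \cite{WGC} in the following form. If $0<\alpha\le\beta$ and nonnegative numbers $a_n$ satisfy $a_{n+1}^2\le a_n^2-2\alpha a_n+\beta^2$, then
\begin{equation}\label{rec}
a_n\le\beta^2/\alpha\quad\text{for all } n\ge2a_0/\alpha .
\end{equation}
Indeed, $a_n>\beta^2/\alpha$ implies $a_{n+1}\le a_n-\alpha/2$. The interval $[0,\beta^2/\alpha]$ is invariant, because the quadratic is convex and is at most $\beta^4/\alpha^2$ at both endpoints. If $x^*$ is the unique solution and $h_n=x_n-x^*$, then $\ip{s_n}{h_n}\ge\|x_n\|_1-\|x^*\|_1\ge t\|h_n\|$. Expanding $\|h_{n+1}\|^2$ and applying (\ref{rec}) gives
\begin{equation}\label{old}
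\|h_n\|\le\gamma N/t\quad\text{for all } n\ge2\|h_0\|/(\gamma t).
\end{equation}
The new bounds apply from the iteration number
\begin{equation}\label{n0}
n_0=40\Big(\frac{\max\{\|x^*\|,\|h_0\|\}}{\gamma t}+\frac{N^2}{t^2}\Big).
\end{equation}
The first term corresponds to the leading term of \cite[Theorem 6]{WGC}, and the second does not depend on $\gamma$.

Two random settings are considered.
\begin{itemize}
\item[(R)] \emph{Random initial value.} The matrix $A$ is arbitrary, and $x_0=A^\dagger y+\gamma P\zeta$ with $\zeta$ uniform on $[-1,1]^N$.
\item[(G)] \emph{Gaussian matrix.} The entries of $A$ are i.i.d.\ centered Gaussian, $M\le N/4$, and $x_0=A^\dagger y$ as in \cite{WGC}. We consider those $y$ and $\gamma$ for which (\ref{P1}) has a unique solution $x^*$ and $\gamma\le t\|x^*\|/(2N)$.
\end{itemize}
The last restriction says that the radius in (\ref{old}) is at most half the norm of the signal. ``With high probability'' means on an event of probability at least $1-N^{-M}$ in (R), and at least $1-N^{-M}-2e^{-N/32}$ in (G). The event depends only on $A$ and $\zeta$, so it serves for all $y$, $\gamma$ and $n$ at once.

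In these two settings we take $s_n\in\{-1,1\}^N$, giving a zero entry either sign. For a fixed signal and step-size, the convention $\sgn(0)=0$ almost surely yields the same iterates, apart from one exception in (G). In (R), every iterate has the form $A^\dagger y+\gamma P(\zeta-l)$ with $l\in\Z^N$. Its $i$th entry is almost surely nonzero unless the $i$th column of $P$ vanishes, and in that case its sign does not affect (\ref{zap}). In (G) with $y=Ax$, every iterate has the form $Q(x+\gamma l)-\gamma l$. Unless $x\in\gamma\Z^N$, each entry is a nonconstant rational function of $A$ and is therefore almost surely nonzero.

\section{Convergence in Non-Noisy Scenario}

In this section $x^*\ne0$ is the unique solution of (\ref{P1}). Three lemmas prepare the main theorem, which is then specialized to the RIP and compared with (\ref{K}).

\subsection{Lemmas}

Define
\[
V_n=\|h_n\|^2-\big(\|x_n\|_1-\|x^*\|_1\big),\qquad
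b_{n,i}=\tfrac12(1+s_{n-1,i}s_{n,i})\,x_{n,i},\qquad e_n=b_n-x^* .
\]
When all signs are $\pm1$, the vector $b_n$ is obtained from $x_n$ by deleting the entries that have just changed sign.

\begin{lemma}\label{energy}
For any choice of subgradients and all $n\ge1$,
\[
V_n\le V_{n-1}-2g(e_n)\qquad\text{and}\qquad\|h_n-e_n\|\le\sqrt N .
\]
\end{lemma}

\begin{proof}
Since $h_{n-1}$ and $h_n$ lie in $\ker A$,
\[
\|h_n\|^2-\|h_{n-1}\|^2=-\ip{s_{n-1}}{h_{n-1}+h_n}
=-\|x_{n-1}\|_1-\ip{s_{n-1}}{x_n}+2\ip{s_{n-1}}{x^*}.
\]
Also $2\|b_n\|_1=\|x_n\|_1+\ip{s_{n-1}}{x_n}$. Therefore
\[
V_n-V_{n-1}=-2\|b_n\|_1+2\ip{s_{n-1}}{x^*}\le-2(\|b_n\|_1-\|x^*\|_1)\le-2g(e_n).
\]
If $x_{n,i}\neq b_{n,i}$, then $x_{n-1,i}x_{n,i}\le0$, so $|x_{n,i}-b_{n,i}|\le|x_{n,i}|\le|x_{n,i}-x_{n-1,i}|$. Hence $\|h_n-e_n\|=\|x_n-b_n\|\le\|Ps_{n-1}\|\le\sqrt N$.
\end{proof}

Lemma \ref{energy} gives $\|Qe_n\|\le\sqrt N$, which is accurate only if the oscillating entries line up with the row space. The following property rules that out. For $u\in\R^N$, let $\psi(u)$ denote $u-z$, where $z$ is a point of $2\Z^N$ nearest to $u$, and let $\Phi(u)=\|\psi(u)\|^2$. The entries of $\psi(u)$ lie in $[-1,1]$. Where $u_i$ is an odd integer, either of the values $\pm1$ may be chosen.

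\begin{definition}
A point $x$ is $\Delta$-spread if $\|Q\psi(x+j\one+v)\|\le\Delta$ for $j\in\{0,1\}$, for all $v\in\cR$ with $\|v\|\le\sqrt N$, and for every choice of the nearest point.
\end{definition}

\begin{lemma}\label{key}
If $s_{n-1},s_n\in\{-1,1\}^N$ and $x_n$ is $\Delta$-spread, then
\[
\|Qe_n\|\le42\Big(\Delta+\sqrt S+2\sqrt{\|(e_n)_{T^c}\|_1}\Big).
\]
\end{lemma}

\begin{lemma}\label{spread}
Let $\Delta_n=C\sqrt{M\log n}$ with $C$ sufficiently large. With high probability the following hold.
\begin{itemize}
\item In (R), for arbitrary $y$, the points $x_0,\dots,x_n$ are $\Delta_n$-spread whenever $n\ge N$ and $n\ge\|A^\dagger y\|/\sqrt N$.
\item In (G), the point $x_m$ is $\Delta_n$-spread whenever $n\ge n_0$ and $n/2\le m\le n$.
\end{itemize}
\end{lemma}

These two lemmas are proved in Appendices A and B. The second is obtained uniformly over a region of the row space, so it needs no independence between the iterates and the random data.

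\subsection{Main Result}

\begin{theorem}\label{main}
Let $x^*\neq0$ be the unique solution of (\ref{P1}), with $S$ nonzero entries, and let $n_0$ be given by (\ref{n0}).
\begin{itemize}
\item[(a)] For every initial value in the solution space, every choice of subgradients and all $n\ge n_0$,
\[
\|x_n-x^*\|\le\frac{3\gamma\sqrt N}{\rho}.
\]
\item[(b)] In each of the settings (R) and (G), with high probability, for all $n\ge n_0$,
\[
\|x_n-x^*\|\le C\gamma\Big(\sqrt N+\frac{\sqrt{M\log n}}{\rho}+\frac{\sqrt S}{\rho^2}\Big).
\]
\end{itemize}
\end{theorem}

The sharpness $t$ now governs only the length of the transient. In part (b), the length $\gamma\sqrt N$ of one step is no longer multiplied by any condition number. The proof is given in Appendix C.

\subsection{Signal Recovery under the RIP}

Inserting the bound $\rho\ge\sqrt\kappa/3$ from Lemma \ref{rip} gives the following.

\begin{corollary}\label{cor1}
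Assume the RIP of order $k$, and let $y=Ax^*$ with $1\le S\le k/144$. Then $\|x_n-x^*\|\le9\gamma N/\sqrt M$ for all $n\ge n_0$. In (R) and (G), the bound (\ref{headline}) also holds for all $n\ge n_0$ on the event of Theorem \ref{main}(b). In particular, in (G) with $M\ge CS\log(eN/S)$, it holds with probability at least $1-Ce^{-cM}$ for all $S$-sparse signals simultaneously.
\end{corollary}

\subsection{Constants $t$, $\rho$ and $K$}

The comparison with (\ref{K}) rests on three inequalities,
\begin{equation}\label{consts}
G^2\ge N-M,\qquad t\le\sqrt{M+1},\qquad t\le\rho\sqrt N .
\end{equation}
The first holds because $\|Ps\|^2$ has mean $N-M$ over $s\in\{-1,1\}^N$. The second holds because $\ker A$ contains a unit vector with at most $M+1$ nonzero entries. For the third, we may assume $\rho<1$. Let the unit vector $e$ attain $\rho$, and put $h=Pe/\|Pe\|$ and $e'=\|Pe\|e$. Then $\|h-e'\|=\rho$ and $g(e')\le0$, so $t\le g(h)\le\rho\sqrt N$.

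The first two inequalities give the lower bound on $K$ stated in Section 1.1. The first and third give $\sqrt N/\rho\le N/t\le4K$ for $M\le N/2$. In that range, Theorem \ref{main}(a) is never worse than the known radius by more than a constant factor.

It can be much better. Let $M$ be a large power of $4$, let $H$ be the orthogonal Walsh--Hadamard matrix of size $M$, and take $A=[I\ \,H]$. Then $Q=A^{\rm T}A/2$ and the coherence of $A$ is $M^{-1/2}$, so Gershgorin's theorem gives the RIP of order $\sqrt M/2$. For $S\le\sqrt M/288$, Corollary \ref{cor1} gives the radius $13\gamma\sqrt N$. On the other hand, $H$ maps the indicator of a binary subspace with $\sqrt M$ elements to the indicator of its dual subspace. Thus $\ker A$ contains a vector with $2\sqrt M$ nonzero entries, so $t\le\sqrt2M^{1/4}$ and $K\ge cN^{3/4}$.

\subsection{Choice of the Initial Value}

The following example shows that the order in Theorem \ref{main}(a) is optimal, and that part (b) fails for some initial values. Let $\gamma=1$ and $N=\ell+2$ with $\ell\ge2$ even, and let $1\le\beta\le\sqrt\ell$. Take
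\[
A=\begin{pmatrix}1&1&0&\cdots&0\\ \beta&-\beta&1&\cdots&1\end{pmatrix},\qquad x^*=(\ell,\ell,0,\dots,0)^{\rm T}.
\]
The two rows are orthogonal. If $g(e)\le0$, then
\[
\|e_{T^c}\|_1\le|e_1+e_2|\le\sqrt2\|Qe\|,\qquad \beta|e_1-e_2|\le\sqrt{3\ell}\,\|Qe\|+\|e_{T^c}\|_1 .
\]
Hence $\rho\ge c\beta/\sqrt N$, and $x^*$ is the unique solution. The vector $(1,-1,0,\dots,0)$ shows that $\rho\le C\beta/\sqrt N$.

Choose $\xi\in\{-1,1\}^\ell$ with zero sum. The two points
\[
x^\pm=\Big(\ell-\frac{\ell}{8\beta},\ \ell+\frac{\ell}{8\beta},\ \tfrac14\one\pm\tfrac12\xi\Big)
\]
lie in the solution space, and $P\sgn(x^\pm)=(0,0,\pm\xi)$. They therefore form a cycle of (\ref{zap}), at distance at least $\ell/(8\beta)\ge c\sqrt N/\rho$ from $x^*$.

For $\beta=\ell^{1/4}$ three different orders appear. The known radius is at least $cN$ by (\ref{consts}). The worst initial value leaves an error of order $N^{3/4}$. A random initial value leaves an error $O(N^{1/2})$ for all $n_0\le n\le e^{\sqrt N}$, with high probability.

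\section{Convergence in Noisy Scenario}

This section locates the center of the oscillation and derives lower bounds from it. For arbitrary $y$, let $p$ be a minimizer of the Lasso objective \cite{Tib}
\[
F(x)=\tfrac12\|A^\dagger(y-Ax)\|^2+\gamma\|x\|_1 ,
\]
and put $q=A^\dagger(y-Ap)\in\cR$. For $\gamma=1$, optimality means that $q$ is a subgradient of the $\ell_1$ norm at $p$. Thus $\|q\|_\infty\le1$ and $\ip qp=\|p\|_1$, and expanding the square gives
\begin{equation}\label{gap}
F(z)-F(p)=\tfrac12\|Q(z-p)\|^2+\|z\|_1-\ip qz\qquad(z\in\R^N).
\end{equation}

\subsection{Main Result in Noisy Scenario}

The following lemma needs no assumption on $A$ or $y$. Let $z_n\in2\Z^N$ be obtained by rounding each entry of $x_n$ toward zero to an even integer, and put
\[
W_n=\|x_n-q-p\|^2-\Phi(x_n-q).
\]

\begin{lemma}\label{descent}
Let $s_n\in\{-1,1\}^N$. Then $W_{n+1}\le(\|z_n-p\|+\sqrt N)^2$. If $x_{n+1}$ is $\Delta$-spread, then also
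\[
W_{n+1}\le W_n-\big(F(z_n)-F(p)\big)+5\Delta^2 .
\]
\end{lemma}

\begin{theorem}\label{lasso}
Assume the RIP of order $k$. Let $y=Ax^\sharp+\eta$, where $x^\sharp$ has $S\ge1$ nonzero entries and $\|A^\dagger\eta\|\le\sqrt\kappa\,\varepsilon$. Suppose that $S+(\kappa\varepsilon/\gamma)^2\le ck$ with $c$ sufficiently small, and put
\[
n_1=C\Big(\frac{\|x^\sharp\|}{\gamma\sqrt k}+\frac{N^2}{k}\Big)
\]
with $C$ sufficiently large. Then $\|p-x^\sharp\|\le C(\varepsilon+\gamma N\sqrt S/M)$. Moreover, on the high-probability event of Lemma \ref{spread}, the following hold for all $n\ge n_1$.
\begin{itemize}
\item[(a)] In (R), $\ \|x_n-p\|\le C\gamma\big(\sqrt{N\log n}+M(\log n)/\sqrt k\big)$.
\item[(b)] If $\eta=0$, then in both (R) and (G), $\ \|x_n-p\|\le C\gamma\sqrt{N\log n}$.
\end{itemize}
\end{theorem}

If $AA^{\rm T}=(N/M)I$, the assumption on the noise is simply $\|\eta\|\le\varepsilon$. The bound on $\|p-x^\sharp\|$ is a standard Lasso estimate in the style of \cite{BRT}. The new assertions are (a) and (b). The proofs are in Appendices D and E.

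\subsection{Bias and Lower Bounds}

\begin{corollary}\label{lower}
In the situation of Theorem \ref{lasso}(b), suppose that every nonzero entry of $x^\sharp$ has magnitude at least $\gamma N/M$. Then, for all $n\ge n_1$,
\begin{equation}\label{low1}
\|x_n-x^\sharp\|\ge\gamma\Big(\frac{N\sqrt S}{3M}-C\sqrt{N\log n}\Big).
\end{equation}
In (G), outside an event of probability at most $e^{-N}$, one also has
\begin{equation}\label{low2}
\max\{\|x_n-w\|,\|x_{n+1}-w\|\}\ge c\gamma\sqrt N\quad\text{for all } n \text{ and all } w\in\R^N .
\end{equation}
\end{corollary}

The proof is in Appendix F. When $S\ge CM^2(\log n)/N$, the bounds (\ref{headline}) and (\ref{low1}) show that the error has exactly the order $\gamma N\sqrt S/M$. For smaller $S$, the bounds (\ref{headline}) and (\ref{low2}) determine the larger of two consecutive errors in (G) within a factor $O(\sqrt{\log n})$. Inequality (\ref{low2}) also shows that no other center improves Theorem \ref{lasso}(b) by more than this factor.

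\section{Conclusion}

The radius obtained from sharpness is optimal for general convex functions, but not for $\ell_1$-ZAP. For arbitrary initial values the worst-case order is $\gamma\sqrt N/\rho$. For Gaussian measurements, the error consists of a Lasso bias of order $\gamma N\sqrt S/M$ and an oscillation whose size lies between the orders $\gamma\sqrt N$ and $\gamma\sqrt{N\log n}$. We do not know whether the logarithm can be removed. We have not optimized the absolute constants or the term $N^2/t^2$ in the length of the transient.

\appendix

\section{The Proof of Lemma \ref{key}}

Write $x=x_n$, $s=s_{n-1}$, $s'=s_n$, $e=e_n$ and $r=Qs$, so that $x=x_{n-1}-s+r$. Put
\[
L=\Delta+\sqrt S+2\sqrt{\|e_{T^c}\|_1},\qquad
\Gamma(I)=\max\{\|v_I\|_1:v\in\cR,\ \|v\|\le1\}.
\]
The set function $\Gamma$ is subadditive, and $\Gamma(I)\le\sqrt{|I|}$. If $a$ is supported in $I$, then $\|Qa\|\le\Gamma(I)\|a\|_\infty$.

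\emph{Step 1: a bound for $\Gamma$.} Fix $j\in\{0,1\}$ and let $\delta_i=\dist(x_i+j,2\Z+1)$. We claim that every index set $I$ satisfies
\begin{equation}\label{anti}
\Gamma(I)\le\Delta+2\Big(\sum_{i\in I}\delta_i\Big)^{1/2}.
\end{equation}
Let $v\in\cR$ with $\|v\|\le1$, and let $0<\lambda\le\sqrt N$. Let $z^\pm$ be points of $2\Z^N$ nearest to $x+j\one\pm\lambda v$. Rounding is monotone, so $v_i(z_i^+-z_i^-)\ge0$ for every $i$. If $\delta_i<\lambda|v_i|$, an odd integer lies strictly between the two numbers being rounded, and then $v_i(z_i^+-z_i^-)\ge2|v_i|$. Since $x$ is $\Delta$-spread,
\[
2\sum_{i:\,\delta_i<\lambda|v_i|}|v_i|\le\ip{v}{z^+-z^-}\le2\lambda+2\Delta .
\]
The remaining indices satisfy $|v_i|\le\delta_i/\lambda$. Thus $\|v_I\|_1\le\Delta+\lambda+\lambda^{-1}\sum_{i\in I}\delta_i$. This inequality is trivial for $\lambda>\sqrt N$, so minimizing over all $\lambda>0$ proves (\ref{anti}).

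Let $E=\{i:s_i=s_i'\}$. For $j=1$ we have $\delta_i\le|x_i|$, and $\sum_{i\in E\setminus T}|x_i|=\|e_{T^c}\|_1$. Therefore
\begin{equation}\label{GE}
\Gamma(E)\le\Gamma(E\cap T)+\Gamma(E\setminus T)\le L .
\end{equation}

\emph{Step 2: a bound for $r$.} For $i\notin E$ we have $s_i=-s'_i$, and hence
\begin{equation}\label{flip}
|x_i|=-s_ix_i=1-|x_{n-1,i}|-s_ir_i\le1-s_ir_i .
\end{equation}
Let $\omega=\psi(x+\one)-\psi(x)$. Its entries are odd integers in $[-2,2]$, so they equal $\pm1$. If $0<|x_i|<1$, then $\omega_i=-s'_i$. Where $x_i=0$, we choose the nearest point so that this also holds.

Consider $i\notin E$. If $s_ir_i>0$, then $|x_i|<1$ by (\ref{flip}), so $\omega_i=s_i$. If $s_ir_i\le0$, then $s_ir_i=-|r_i|\le\omega_ir_i$. In both cases $s_ir_i\le\omega_ir_i$. Since $r\in\cR$,
\[
\|r\|^2=\ip rs\le\ip r\omega+2\|r_E\|_1\le\big(2\Delta+2\Gamma(E)\big)\|r\| .
\]
By (\ref{GE}), $\|r\|\le4L$.

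\emph{Step 3: the entries that change sign.} Let $I=\{i\notin E:|x_i|\ge1\}$. For $i\in I$, inequality (\ref{flip}) gives $\dist(x_i,2\Z+1)\le|x_i|-1\le|r_i|$. Applying (\ref{anti}) with $j=0$,
\[
\Gamma(I)\le\Delta+2\sqrt{\|r_I\|_1}\le\Delta+2\sqrt{\|r\|\Gamma(I)}\le\Delta+2\|r\|+\tfrac12\Gamma(I).
\]
Thus $\Gamma(I)\le18L$.

Put $w=x-b_n=x_{E^c}$. The vector $w-\psi(x)$ vanishes outside $E\cup I$. Its entries have magnitude at most $1$ on $E$, and at most $2+|r_i|$ on $I$ by (\ref{flip}). Consequently
\[
\|Qw\|\le\Delta+\Gamma(E)+2\Gamma(I)+\|r\|\le42L .
\]
Finally $e=h_n-w$ and $Qh_n=0$, so $\|Qe\|=\|Qw\|$. \qed

\section{The Proof of Lemma \ref{spread}}

For $n\ge N$, put $\tau_n=\sqrt{42M\log n}$. In (R), let $\mathcal B_n=\{v\in\cR:\|v\|\le5n\sqrt N\}$. In (G), put $\zeta=0$ and $\mathcal B_n=\{v\in\cR:N\le\|v\|\le5n\sqrt N\}$. We first show that, with high probability,
\begin{equation}\label{inc}
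\Phi(\zeta+j\one+v)-\Phi(\zeta+j\one+v')\le C\tau_n(\|v-v'\|+1)
\end{equation}
for all $n\ge N$, $j\in\{0,1\}$ and $v,v'\in\mathcal B_n$. Note that $\Phi(u)=\sum_i\varphi(u_i)$, where $\varphi(a)=\dist(a,2\Z)^2$ is $2$-periodic and $2$-Lipschitz. In particular, $\Phi$ is $2\sqrt N$-Lipschitz.

\emph{Step 1: proof of (\ref{inc}) in (R).} For fixed $v$ and $v'$, the left side is a sum of $N$ independent terms. The $i$th term has mean zero by periodicity, and its magnitude is at most $2|v_i-v_i'|$. By Hoeffding's inequality, the sum exceeds $2\tau_n\|v-v'\|$ with probability at most $e^{-\tau_n^2/2}$.

The ball $\mathcal B_n$ has an $N^{-1/2}$-net with at most $(15nN)^M\le n^{8M}$ points. A union bound over pairs of net points, over $j$ and over $n$ has total probability at most
\begin{equation}\label{union}
\sum_{n\ge N}4n^{16M}e^{-\tau_n^2/2}=\sum_{n\ge N}4n^{-5M}\le N^{-M}.
\end{equation}
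Moving a point to the net changes $\Phi$ by at most $2$, and (\ref{inc}) follows.

\emph{Step 2: proof of (\ref{inc}) in (G).} Scale $A$ to have standard normal entries, and denote its columns by $a_i$. With probability at least $1-2e^{-\theta^2/2}$, its singular values lie within $\sqrt M+\theta$ of $\sqrt N$ \cite[Theorem II.13]{DS}. Taking $\theta=\sqrt N/4$, they lie in $[\sqrt N/4,2\sqrt N]$ with probability at least $1-2e^{-N/32}$. On this event every $v\in\mathcal B_n$ equals $A^{\rm T}\lambda$ for some $\lambda$ in the deterministic set
\[
\Lambda_n=\{\lambda\in\R^M:\sqrt N/2\le\|\lambda\|\le20n\}.
\]

Fix $\lambda,\lambda'\in\Lambda_n$ and, without conditioning on that event, consider
\[
X=\sum_{i=1}^N\big[\varphi(\ip{a_i}{\lambda}+j)-\varphi(\ip{a_i}{\lambda'}+j)\big].
\]
The Fourier series $\varphi(a)=\frac13+\frac4{\pi^2}\sum_{l\ge1}(-1)^ll^{-2}\cos(\pi la)$ gives
\[
\big|\mathbb E\,\varphi(\ip{a_i}{\lambda}+j)-\tfrac13\big|\le e^{-\pi^2\|\lambda\|^2/2}\le e^{-N}.
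\]
Hence $|\mathbb EX|\le2Ne^{-N}\le1$. The terms of $X$ are independent and bounded in magnitude by $2|\ip{a_i}{\lambda-\lambda'}|$, so their sub-Gaussian norms are at most $C\|\lambda-\lambda'\|$. Hoeffding's inequality for centered sub-Gaussian variables \cite[Section 2.6]{Ver} yields
\[
\mathbb P\big(X>1+C\tau_n\sqrt N\|\lambda-\lambda'\|\big)\le2e^{-\tau_n^2/2}.
\]

The set $\Lambda_n$ contains a $(1/N)$-net with at most $(60nN)^M\le n^{8M}$ points, so (\ref{union}) again bounds the total failure probability. On the event concerning the singular values, moving $\lambda$ to the net changes $\Phi(j\one+A^{\rm T}\lambda)$ by at most $4$, and $\sqrt N\|\lambda-\lambda'\|\le4\|A^{\rm T}(\lambda-\lambda')\|$. This proves (\ref{inc}).

\emph{Step 3: location of the iterates.} Define
\[
v_m=x_m-\zeta+\sum_{l<m}s_l=A^\dagger y-Q\zeta+\sum_{l<m}Qs_l\in\cR .
\]
Since all entries of $s_l$ are odd,
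\begin{equation}\label{mod}
x_m\equiv\zeta+m\one+v_m\pmod{2\Z^N}.
\end{equation}
In both cases of the lemma, $n\ge N$ and $\|A^\dagger y\|\le n\sqrt N$. Hence $\|v_m\|\le(2n+1)\sqrt N$ for $m\le n$.

In (G) we also need a lower bound on $\|v_m\|$. Here $\|h_0\|\le\|x^*\|$. For $l\ge m_1:=\lceil2\|x^*\|/t\rceil$, inequality (\ref{old}) gives $\|h_l\|\le N/t\le\|x^*\|/2$. Define $f_i=x_i^*|x_i^*|/\|x^*\|^2$, so that $\|f\|\le\|f\|_1=1$. If $i\in T$ and $s_{l,i}\ne\sigma_i$, then $|h_{l,i}|\ge|x_i^*|$. Therefore
\[
\ip f{s_l}\ge1-\frac{2\|h_l\|^2}{\|x^*\|^2}\ge\frac12\qquad(l\ge m_1).
\]
For $m\ge n_0/2$ we have $m\ge m_1$ and $\ip f{x_m}\ge-\|h_m\|\ge-N/t$. It follows that
\[
\|v_m\|\ge\ip f{v_m}\ge\frac{m-m_1}{2}-m_1-\frac Nt\ge\frac{10N^2}{t^2}-\frac32-\frac Nt\ge8N .
\]
Thus, in both settings and for all $m$ covered by the lemma, every point of $\cR$ within distance $2\sqrt N$ of $v_m$ belongs to $\mathcal B_n$.

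\emph{Step 4: conclusion.} Let $u=x_m+j\one+v$ with $v\in\cR$ and $\|v\|\le\sqrt N$. Let $z\in2\Z^N$ be any point nearest to $u$, and put $d=Q(u-z)$, so that $\|d\|\le\sqrt N$. Then
\[
\Phi(u-d)\le\|u-z-d\|^2=\Phi(u)-\|d\|^2 .
\]
By (\ref{mod}), periodicity and Step 3, inequality (\ref{inc}) applies to $\Phi(u)-\Phi(u-d)$. It gives $\|d\|^2\le C\tau_n(\|d\|+1)$, and hence $\|d\|\le C\tau_n$. \qed

\section{The Proof of Theorem \ref{main}}

Fix $n\ge n_0$ and let $m=\lceil n/2\rceil$. Since $0\le\|x_j\|_1-\|x^*\|_1\le\sqrt N\|h_j\|$,
\begin{equation}\label{Vh}
\|h_j\|\big(\|h_j\|-\sqrt N\big)\le V_j\le\|h_j\|^2 .
\end{equation}
By (\ref{old}), $V_m\le N^2/t^2$. Suppose that $R\ge0$ has the property
\begin{equation}\label{prop}
m<j\le n\ \text{ and }\ g(e_j)\le S\quad\Longrightarrow\quad\|h_j\|\le R .
\end{equation}
Lemma \ref{energy} and (\ref{Vh}) then give $V_j\le\max\{R^2,V_{j-1}-2\}$ for $m<j\le n$. Since $2(n-m)\ge N^2/t^2$, we obtain $V_n\le R^2$. By (\ref{Vh}), $\|h_n\|\le R+\sqrt N$.

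It remains to find $R$. Suppose that $g(e_j)\le S$, and put $\tilde e=e_j-\sigma$. Then $g(\tilde e)=g(e_j)-S\le0$, so $\|Q\tilde e\|\ge\rho\|\tilde e\|$. By Lemma \ref{energy}, $\|h_j-\tilde e\|\le\sqrt N+\sqrt S\le2\sqrt N$.

\emph{Part (a).} We have $\ip{h_j}{\tilde e}=\ip{h_j}{P\tilde e}\le\sqrt{1-\rho^2}\,\|h_j\|\|\tilde e\|$. Completing the square gives $\|h_j-\tilde e\|\ge\rho\|h_j\|$. Thus (\ref{prop}) holds with $R=2\sqrt N/\rho$.

\emph{Part (b).} Since $t\le\sqrt N$, we have $n_0\ge N$ and $n_0\ge\|A^\dagger y\|/\sqrt N$. By Lemma \ref{spread}, $x_j$ is $\Delta_n$-spread for $m<j\le n$. The inequality $g(\tilde e)\le0$ gives
\[
\|(e_j)_{T^c}\|_1=\|\tilde e_{T^c}\|_1\le\sqrt S\|\tilde e\| .
\]
Lemma \ref{key} now yields
\[
\rho\|\tilde e\|\le\|Qe_j\|+\sqrt S\le C\Big(\Delta_n+\sqrt S+\big(\sqrt S\|\tilde e\|\big)^{1/2}\Big)
\le C\Big(\Delta_n+\frac{\sqrt S}{\rho}\Big)+\frac\rho2\|\tilde e\| .
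\]
Thus (\ref{prop}) holds with $R=2\sqrt N+C(\Delta_n/\rho+\sqrt S/\rho^2)$. \qed

\section{The Proof of Lemma \ref{descent}}

The function
\[
W(u)=\|u-p\|^2-\Phi(u)=\max_{z\in2\Z^N}\big\{\|u-p\|^2-\|u-z\|^2\big\}
\]
is a maximum of affine functions, and $W_n=W(x_n-q)$. If $z$ is nearest to $u$, then $2(z-p)$ is a subgradient of $W$ at $u$.

Put $u=x_n-s_n$. Since $z_{n,i}=2s_{n,i}\lfloor|x_{n,i}|/2\rfloor$, we have $\|u-z_n\|_\infty\le1$ and $\ip{s_n}{z_n}=\|z_n\|_1$. In particular, $z_n$ is nearest to $u$. Using also $\ip{p}{s_n-q}\le0$, we obtain
\begin{equation}\label{half1}
W_n-W(u)\ge2\ip{z_n-p}{s_n-q}\ge2\big(\|z_n\|_1-\ip q{z_n}\big)\ge\|z_n\|_1-\ip q{z_n}.
\end{equation}

Next put $d=Qs_n-q\in\cR$. Then $x_{n+1}-q=u+d$, and $Qx_n=A^\dagger y$ gives $Q(u-p)=-d$. Hence
\begin{equation}\label{pyth}
\|u+d-p\|^2=\|u-p\|^2-\|d\|^2 .
\end{equation}
This implies $W_{n+1}\le\|u-p\|^2\le(\|z_n-p\|+\sqrt N)^2$, which is the first assertion.

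Now let $x_{n+1}$ be $\Delta$-spread. For $0\le\theta\le1$,
\[
u+\theta d=x_{n+1}-\big((1-\theta)Qs_n+\theta q\big),
\]
and the vector in parentheses lies in $\cR$ and has norm at most $\sqrt N$. Thus $\|Q\psi(u+\theta d)\|\le\Delta$. It follows that
\[
\Phi(u+d)-\Phi(u)=2\int_0^1\ip{\psi(u+\theta d)}{d}\,{\rm d}\theta\ge-2\Delta\|d\| .
\]
Taking $\theta=0$ also gives $\|Q(z_n-p)\|\le\|d\|+\Delta$. With (\ref{pyth}),
\[
W_{n+1}-W(u)\le-\|d\|^2+2\Delta\|d\|\le-\tfrac12(\|d\|+\Delta)^2+5\Delta^2\le-\tfrac12\|Q(z_n-p)\|^2+5\Delta^2 .
\]
Combining this with (\ref{half1}) and (\ref{gap}) proves the second assertion. \qed

\section{The Proof of Theorem \ref{lasso}}

Here $T$, $\sigma$ and $g$ refer to $x^\sharp$. Put $\nu=A^\dagger\eta$. For small $c$, the hypothesis gives $S\le k/144$ and $\varepsilon\le\sqrt k/\kappa\le N/\sqrt M$. In particular, $\|\nu\|\le\sqrt N$.

\emph{Step 1: the Lasso solution.} Let $e=p-x^\sharp$, so that $q=\nu-Qe$. The inequality $F(p)\le F(x^\sharp)$ gives $\frac12\|q\|^2+g(e)\le\frac12\kappa\varepsilon^2$. Hence
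\[
g(e)\le\sqrt k\,\varepsilon,\qquad\|q\|^2\le\kappa\varepsilon^2+2\sqrt S\|e\| .
\]
The second inequality of (\ref{ripeq}) now gives $\|e\|\le C\varepsilon+C(\sqrt S\|e\|/\kappa)^{1/2}$. Therefore
\begin{equation}\label{lassoest}
\|p-x^\sharp\|\le C\Big(\varepsilon+\frac{\sqrt S}{\kappa}\Big),\qquad\kappa\|q\|^2\le C(S+\kappa^2\varepsilon^2).
\end{equation}

If $|I|\le k$, then $\|q_I\|^2=\ip{Qq_I}{q}\le\sqrt{2\kappa}\,\|q_I\|\|q\|$, and so
\begin{equation}\label{qI}
\|q_I\|^2\le2\kappa\|q\|^2 .
\end{equation}
Let $J=\{i:|q_i|>1/2\}$, which contains the support of $p$. Applying (\ref{qI}) to subsets of $J$ gives $\min\{|J|,k\}\le8\kappa\|q\|^2$. By (\ref{lassoest}), for small $c$ this implies $|J|\le k/36$.

\emph{Step 2: growth of $F$.} By (\ref{gap}),
\[
F(z)-F(p)\ge\tfrac12\|Q(z-p)\|^2+\tfrac12\|(z-p)_{J^c}\|_1 .
\]
Fix $n\ge n_1$. The first inequality of (\ref{ripeq}) shows that
\begin{equation}\label{growth}
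F(z)-F(p)\le6\Delta_n^2\quad\Longrightarrow\quad\|z-p\|\le R:=C\Big(\frac{\Delta_n}{\sqrt\kappa}+\frac{\Delta_n^2}{\sqrt k}\Big).
\end{equation}

\emph{Step 3: the transient.} Let $h_j=x_j-x^\sharp$, so that $Qh_j=\nu$. By (\ref{ripeq}),
\[
\ip{s_j}{h_j}\ge g(h_j)\ge\sqrt k\,(\|h_j\|-3\varepsilon)/6 .
\]
Since $|\ip{s_j}{\nu}|\le N$ and $\sqrt k\,\varepsilon\le N$,
\[
\|h_{j+1}\|^2\le\|h_j\|^2-2\ip{s_j}{h_j-\nu}+N\le\|h_j\|^2-\frac{\sqrt k}{3}\|h_j\|+4N .
\]
Also $\|h_0\|\le\|x^\sharp\|+2\sqrt N$. For $m=\lceil n/2\rceil$, inequality (\ref{rec}) gives $\|h_m\|\le24N/\sqrt k$. Both $\|q\|$ and $\|p-x^\sharp\|$ are at most $CN/\sqrt k$, so $W_m\le CN^2/k$.

\emph{Step 4: proof of (a).} We have $n\ge N$ and $\|A^\dagger y\|\le\|x^\sharp\|+\sqrt N\le n\sqrt N$. By Lemma \ref{spread}, the points $x_m,\dots,x_n$ are $\Delta_n$-spread. Lemma \ref{descent} and (\ref{growth}) give
\[
W_{j+1}\le\max\big\{(R+\sqrt N)^2,\ W_j-\Delta_n^2\big\}\qquad(m\le j<n).
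\]
If the constant in $n_1$ is large enough, then $(n-m)\Delta_n^2\ge W_m$, and so $W_n\le(R+\sqrt N)^2$. Since $\Phi\le N$ and $\|q\|\le\sqrt N$, we get $\|x_n-p\|\le R+3\sqrt N$. This is (a).

\emph{Step 5: proof of (b).} Let $\eta=0$ and take $\varepsilon=0$. By Lemma \ref{rip}, $x^*=x^\sharp$ and $n_1\ge n_0$. Hence Lemma \ref{spread} and Step 4 apply in (G) as well as in (R). Corollary \ref{cor1} and (\ref{lassoest}) provide the second estimate $\|x_n-p\|\le C(\sqrt{N\log n}+N\sqrt k/M)$. Together the two estimates give
\[
\|x_n-p\|\le C\Big(\sqrt{N\log n}+\min\Big\{\frac{M\log n}{\sqrt k},\frac{N\sqrt k}{M}\Big\}\Big).
\]
The minimum is at most the geometric mean of its two terms, which is $\sqrt{N\log n}$. \qed

\section{The Proof of Corollary \ref{lower}}

By Step 1 of Appendix E, $x^\sharp-p$ has at most $k$ nonzero entries, and $q=Q(x^\sharp-p)$. Let $T_1=\{i\in T:p_i\ne0\}$. Since $|q_i|=1$ on $T_1$, inequality (\ref{qI}) and the RIP give
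\[
|T_1|\le2\kappa\|q\|^2\le4\kappa^2\|x^\sharp-p\|^2 .
\]
On $T\setminus T_1$ we have $|x_i^\sharp-p_i|\ge1/\kappa$, so $|T\setminus T_1|\le\kappa^2\|x^\sharp-p\|^2$. Adding the two bounds gives $\|x^\sharp-p\|\ge\sqrt{S/5}\,/\kappa$. Now (\ref{low1}) follows from Theorem \ref{lasso}(b).

In (G), $P$ projects onto a uniformly distributed subspace of dimension $N-M\ge3N/4$. For fixed $s\in\{-1,1\}^N$ and $0<\theta<1$, \cite[Lemma 2.2]{DG} gives
\[
\mathbb P\big(\|Ps\|^2\le\theta(N-M)\big)\le\exp\Big(\frac{N-M}{2}(1-\theta+\log\theta)\Big).
\]
Take $\theta=e^{-7}$ and sum over the $2^N$ sign vectors. Outside an event of probability at most $2^Ne^{-9N/4}\le e^{-N}$, every step of (\ref{zap}) has length at least $c\sqrt N$. The triangle inequality gives (\ref{low2}). \qed

\end{document}
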